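# Rounding and covariance estimation without convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the covariance $\Sigma$ of a density $\pi$ on $\mathbb R^d$ when only its *isotropic image* is assumed to satisfy a Poincaré inequality. The coordinates in which MCMC mixes well are then unknown, and the classical ways to find them need convexity. We show that the proximal sampler can learn them from its own displacements before it has mixed, at a cost polylogarithmic in the condition number of $\Sigma$.

If the isotropic image has a smooth potential, the algorithm starts from one point of nearly minimal potential. It makes polynomially many evaluations in $d$ and the smoothness and Poincaré constants. If the smoothness and log-Sobolev constants are polylogarithmic, then $\widetilde O(d^2)$ evaluations give constant relative accuracy, which is optimal.

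We also treat compact, possibly nonconvex sets whose isoperimetry and volume growth are comparable to those of convex bodies. Given polylogarithmically many uniform samples, we round such a set with $\widetilde O(d^3)$ membership queries. Under an additional bound on its directional perimeter, warm starts can replace the samples.

## 1 Introduction

Let $\pi\propto e^{-V}$ have mean $\bar x$ and covariance $\Sigma\succ0$. We can query $V$, and we want estimates satisfying

$$(1-\varepsilon)\Sigma\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma,\qquad \|\Sigma^{-1/2}(\widehat x-\bar x)\|\le\varepsilon. \tag{1.1}$$

For constant $\varepsilon$, this task is called *isotropic rounding*. Write $\nu$ for the isotropic image of $\pi$, that is, the law of $\Sigma^{-1/2}(X-\bar x)$ for $X\sim\pi$.

Kook and Zhang [KZ24] proved that (1.1) needs only $\widetilde O((d+C_{\mathsf{PI}}(\nu))/\varepsilon^2)$ iterates of a Markov chain with constant spectral gap. Their bound is affine invariant and uses no convexity. The cost of producing such a chain is another matter. A standard sampler must take steps small enough for the narrowest direction of $\pi$, so its relaxation time can grow polynomially with the condition number $\Lambda$ of $\Sigma$. Preconditioning by $\Sigma$ removes this dependence, but $\Sigma$ is the unknown.

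For log-concave targets, annealing breaks the circle. All intermediate distributions are log-concave, so each has good isoperimetry in its own isotropic position. A Poincaré inequality need not survive tempering or restriction to a ball. This leaves the following problem.

> **Question:** Can a distribution be rounded at a cost polylogarithmic in $\Lambda$ if convexity is replaced by a Poincaré inequality for $\nu$?

### 1.1 Results

**Learning the step matrix.** We run the proximal sampler with step covariance $H$, compute the second moment $\widehat\Gamma$ of its displacements over short windows, and update

$$H\leftarrow \tfrac14H+\alpha\widehat\Gamma .$$

**Theorem 1** (Informal; see Theorem 5). *Suppose $C_{\mathsf{PI}}(\nu)\le C$, and we are given $H_0$ with $(h/\Lambda)\Sigma\preceq H_0\preceq h\Sigma$ for some $h\le1$. From $\widetilde O(C)$ independent samples of $\pi$ and $\widetilde O(C^2d/h)$ proximal steps, the iteration finds, with high probability, a matrix $H$ with $h\Sigma/32\preceq H\preceq h\Sigma$. It never uses a step matrix exceeding $h\Sigma$.*

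Given the ideal step matrix $h\Sigma$ in advance, the estimator of [KZ24] takes $\widetilde O(C(d+C)/h)$ steps for constant $\varepsilon$. So for polylogarithmic $C$, not knowing the coordinates costs only logarithmic factors. The initial samples are far too few to determine $\Sigma$ themselves. Under a regularity condition, Theorem 6 replaces them with warm starts, and for smooth targets with cold starts.

**Applications.** The table gives query complexities for constant $\varepsilon$ and $C_{\mathsf{PI}}(\nu)=\widetilde O(1)$. All conditions on the target refer to $\nu$.

| Target | Initialization | Queries |
|---|---|---|
| Compact set with volume growth rate $\widetilde O(d)$ | $\widetilde O(1)$ uniform samples | $\widetilde O(d^3)$ membership |
| The same, with directional perimeter $\widetilde O(\sqrt d)$ | $\widetilde O(1)$ warm starts | $\widetilde O(d^3)$ membership |
| $\widetilde O(1)$-smooth potential | one point with $V\le\min V+d$ | $\widetilde O(d^3)$ evaluations |
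| The same, with log-Sobolev constant $\widetilde O(1)$ | one point with $V\le\min V+d$ | $\widetilde O(d^2)$ evaluations |

The first and last rows are optimal up to logarithms (Remark 9 and Proposition 11). Moreover, for polynomial complexity in the smooth case it suffices that the target be well conditioned in *some* linear coordinates (Remark 12).

### 1.2 Related work

**Rounding.** Rounding by sampling goes back to [KLS97]. Jia, Laddha, Lee and Vempala [JLLV21] rounded well-rounded convex bodies with $\widetilde O(d^3)$ queries, and [KZ24] simplified their analysis. Liu, Peng, Stepin and Tang [LPST26] obtained this bound for general convex bodies and log-concave densities, with a matching lower bound. Hofgard and Lindsey [HL26] learn a mass matrix for strongly log-concave targets by Gaussian cooling.

Earlier extensions still rely on a convex object, such as the kernel of a star-shaped body [CDV10] or a nearby convex potential [BLNR15]. We know of no previous rounding algorithm that replaces convexity by isoperimetry and has polylogarithmic dependence on $\Lambda$.

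**Sampling under functional inequalities.** The proximal sampler [LST21] mixes under a Poincaré inequality [CCSW22]. It has been implemented for smooth potentials [AC24, GYH+26], convex bodies [KVZ24], and nonconvex sets with controlled volume growth [VW26]. These guarantees depend on constants measured in the given coordinates. For covariance-preconditioned mean-field Langevin dynamics, [MFL26] proves affine-invariant rates in continuous time.

**Adaptive methods.** Learning a proposal from the history of a chain is an old idea [HST01]. Displacements are used for tuning in evolution strategies [HO01] and in the jump-distance criterion [PG10]. Our contribution is a finite-time analysis that applies before mixing. Lemma 13 is a particularly simple instance of the forward–backward martingale decomposition of Lyons and Zheng [LZ88]; see also [NPSS06].

### 1.3 Organization

Section 2 fixes notation. Section 3 gives the algorithm and its guarantees, and Section 4 turns them into query bounds. Sections 5 and 6 contain the proofs. Section 7 lists what remains open.

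## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $v^{\otimes2}=vv^{\mathsf T}$, and $\|v\|_B^2=v^{\mathsf T}Bv$. The symbol $\lesssim$ hides universal constants, and $d$ is larger than a universal constant. A law $\mu$ is *$M$-warm* if $\mu\le M\pi$.

The notation $\widetilde O$ hides powers of logarithms of $d$, $\Lambda$, $\log(eM)$, and the other parameters of a statement or their reciprocals. Algorithms know the parameter bounds in their hypotheses and use real arithmetic.

### 2.2 Background

Throughout, $\nu$ satisfies the Poincaré inequality

$$\operatorname{var}_\nu f\le C\,\mathbb E_\nu\|\nabla f\|^2. \tag{PI}$$

Isotropy forces $C\ge1$. A standard consequence of (PI) is

$$\nu\{\|z\|\ge\sqrt d+t\}\le3e^{-t/\sqrt C}. \tag{2.1}$$

For $H\succ0$, a *proximal step* from $X$ draws $Y\sim\mathcal N(X,H)$. It then draws $X'$ with density proportional to $\pi(x)\exp(-\frac12\|x-Y\|_{H^{-1}}^2)$. Its kernel $P_H$ is a positive semidefinite contraction on $L^2(\pi)$ and preserves $M$-warmness. Its Dirichlet form is

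$$\mathcal E_H(f)=\langle f,(I-P_H)f\rangle=\mathbb E\big|f(X)-\mathbb E[f(X)\mid Y]\big|^2,\qquad X\sim\pi .$$

**Definition 2.** Let $\eta(H)=\lambda_{\min}(\Sigma^{-1/2}H\Sigma^{-1/2})$. Let $\|H\|_\star$ denote either $\|\Sigma^{-1/2}H\Sigma^{-1/2}\|$ or $\operatorname{tr}(\Sigma^{-1}H)/d$. Given $h\in(0,1]$, we call $H\succ 0$ *admissible* if $\|H\|_\star\le h$.

Section 3 holds for both choices of $\|\cdot\|_\star$. In the applications, $h$ is chosen so that admissible steps are cheap to implement.

**Lemma 3.** *If $H\succeq H'$, then $\mathcal E_H\ge\mathcal E_{H'}$. If $H$ is admissible, then $P_H$ has spectral gap at least $\eta(H)/(2C)$.*

*Proof.* Adding independent noise to $Y$ increases the prediction error, which gives the first claim. For the second, work in isotropic coordinates and compare $H$ with $\eta I$, where $\eta=\eta(H)\le1$. By [CCSW22, Theorem 4],

$$\mathcal E_{\eta I}(f)\ge\frac{\eta}{C+\eta}\operatorname{var}f .$$

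If $\nu$ is not smooth, apply that theorem with step $\eta-t$ to $\nu*\mathcal N(0,tI)$, whose Poincaré constant is at most $C+t$, and let $t\downarrow0$. ∎

We also use the matrix Bernstein inequality of Neeman, Shi and Ward [NSW24, Theorem 2.2]. Let $(w_j)$ be a stationary reversible chain with spectral gap at least $1/2$, for example an i.i.d. sequence. Let $F$ take symmetric $d\times d$ values, with $\mathbb EF=0$, $\|F\|\le b$ and $\|\mathbb EF^2\|\le b$. Then, for a universal $c_0>0$,

$$\mathbb P\Big(\Big\|\frac1J\sum_{j=1}^JF(w_j)\Big\|>\frac12\Big)\le2d^2e^{-c_0J/b}. \tag{2.2}$$

## 3 Learning a preconditioner from displacements

**Assumption 4.** The measure $\nu$ satisfies (PI). We are given an admissible $H_0$ with $\eta(H_0)\ge h/\Lambda$, where $\Lambda\ge2$. We can draw independent points from an $M$-warm law $\mu$. The number $R\ge1$ satisfies

$$\|\mathbb E_{\mu'}(X-\bar x)^{\otimes2}\|_\star\le R\quad\text{for every $M$-warm law }\mu'.$$

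Finally, one of the following cases holds, and it defines the parameters $a$ and $\varrho$.

- **(E)** Exact samples: $\mu=\pi$ and $M=R=1$. Set $a=2C$ and $\varrho=1$.
- **(B)** Bounded variation: $\|\nu(\cdot+v)-\nu\|_{L^1}\le s\|v\|$ for all $v$, where $s\ge1$. Set $a=16M$ and $\varrho=(32Ms)^{-2}$.
- **(S)** Smoothness: $\nu\propto e^{-U}$ with $U$ twice continuously differentiable and $\|\nabla^2U\|\le\beta$, where $\beta\ge1$. Set $a=2^{12}$ and $\varrho=2^{-12}/\beta$.

The choice $R=M$ is always valid. For cold starts we will use a much smaller value.

**Algorithm 1** ($\mathsf{Grow}$). For a failure probability $\delta\in(0,1/2)$ and a large universal constant $c$, set

$$\alpha=\frac h{16R},\qquad n=2\Big\lceil\frac{2a}\alpha\Big\rceil,\qquad T=\lceil\log_2\Lambda\rceil,$$

$$J=\Big\lceil ca\log\frac{dT}\delta\Big\rceil,\qquad m=d+\Big\lceil16\log\frac{cMJT}\delta\Big\rceil .$$

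Start with $H=H_0$ and perform $T$ rounds of the following.

1. Draw $J$ fresh points from $\mu$.
2. From the $j$th point, run $P_H$ for $mn$ steps. With $\Delta_i=X_{in}-X_{(i-1)n}$, form $G_j=\frac1m\sum_{i=1}^m\Delta_i^{\otimes2}$.
3. Replace $H$ by $H^+=\frac14H+\frac\alpha J\sum_{j=1}^JG_j$.

### 3.1 Main results

**Theorem 5.** *Under Assumption 4, with probability at least $1-\delta$, every matrix produced by $\mathsf{Grow}$ is admissible and the output satisfies*

$$\eta(H)\ge\frac{h\varrho}{32R}.$$

*The algorithm uses $TJ=\widetilde O(a)$ draws from $\mu$ and $\widetilde O(a^2R(d+\log M)/h)$ proximal steps.*

In case (E), the output already satisfies $H\succeq h\Sigma/32$. In the other cases, it is good enough to generate starts for a second run.

**Theorem 6.** *Under Assumption 4, in case (B) or (S), one can find an admissible $H\succeq h\Sigma/32$ using $\widetilde O(a)$ draws from $\mu$ and*

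$$\widetilde O\Big(\frac1h\Big[a^2R(d+\log M)+\frac{CR(C+\log M)}\varrho+C^2d\Big]\Big)$$

*proximal steps. With probability at least $1-\delta$, the algorithm succeeds and all its steps are admissible.*

**Corollary 7.** *Given an admissible $H\succeq h\Sigma/32$ and $\varepsilon\in(0,1)$, one further draw from $\mu$ and*

$$\widetilde O\Big(\frac Ch\Big[\log M+\frac{d+C}{\varepsilon^2}\Big]\Big)$$

*steps of $P_H$ give (1.1) with probability $1-O(1/d)$.*

**Proof sketch.** Let $\Gamma=\mathbb EG_j$. The argument has three parts.

First, $\|\Gamma\|_\star\lesssim R$, so the update preserves admissibility.

Second, $\eta(\Gamma)\ge\min\{n\eta(H)/a,\varrho\}$, so the worst direction improves geometrically. At stationarity, this follows from the spectral gap. A warm start, however, may lie in a dead end that the chain has no time to leave. There we prove that the chain still spreads in every direction, by showing that it damps the plane waves $e^{i\theta\langle u,x\rangle}$.

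Third, a stationary trajectory is the difference of two Gaussian random walks. This gives $G_j\preceq64nH$ with high probability and without any mixing. As a result, $\widetilde O(a)$ trajectories suffice for matrix concentration.

## 4 Applications

In this section we are given $r_-,r_+>0$ with $r_-^2I\preceq\Sigma\preceq r_+^2I$. We take $H_0=hr_-^2I$ and $\Lambda=2r_+^2/r_-^2$. These bounds can be very crude, since they enter only through $\log\Lambda$.

### 4.1 Isotropic rounding of nonconvex sets

Let $\pi$ be uniform on a compact set given by a membership oracle, and let $\mathcal K$ be the isotropic image of that set. We impose a volume growth condition of the kind introduced in [VW26]: for some $S\ge1$,

$$\operatorname{vol}(\mathcal K+tB_2^d)\le e^{St}\operatorname{vol}(\mathcal K)\qquad\text{for all }t\ge0. \tag{4.1}$$

Convex bodies satisfy (4.1) with $S=d$, since $\mathcal K\supseteq B_2^d$. They satisfy (PI) with $C\lesssim\log d$ [Kla23].

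We call the constant $s$ of case (B) the *directional perimeter*. Applying (4.1) to small translations shows that $s=2S$ is always valid.

**Theorem 8.** *Assume (PI) and (4.1). With probability at least $0.9$, one can achieve (1.1)*

1. *from $\widetilde O(C)$ independent uniform samples, with $\widetilde O\big(S^2[C^2d+C(d+C)/\varepsilon^2]\big)$ membership queries;*
2. *from $\widetilde O(1)$ independent $O(1)$-warm starts, with $\widetilde O\big(S^2[C^2(d+s^2)+C(d+C)/\varepsilon^2]\big)$ membership queries.*

For example, every invertible affine image of a product of copies of a fixed planar annulus has $C\lesssim1$, $S\lesssim d$ and $s\lesssim\sqrt d$. Both bounds are then $\widetilde O(d^3/\varepsilon^2)$.

**Remark 9** (Optimality). Rounding a convex body, including its centering, needs $\widetilde\Omega(d^3)$ membership queries [LPST26, Theorem 1.3]. After scaling, the hard bodies there have nearly identity covariance and contain a known unit ball [LPST26, §3.2]. Polylogarithmically many accurate samples from them therefore cost $\widetilde O(d^{2.75})$ queries [KV25]. So the lower bound persists when the samples in part 1 are supplied for free.

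### 4.2 Smooth targets from a cold start

Suppose $\nu\propto e^{-U}$ is $\beta$-smooth, as in case (S). Let $K\in[1,\infty]$ satisfy

$$\mathbb E_\nu\exp(\|z\|^2/K)\le e^d. \tag{4.2}$$

The value $K=\infty$ is always allowed. If $\nu$ satisfies a log-Sobolev inequality, Gaussian concentration of $\|z\|$ gives $K\lesssim C_{\mathsf{LSI}}(\nu)$.

**Theorem 10.** *Assume (PI), $\beta$-smoothness of $U$, and (4.2). Suppose we are given $x_0$ with $V(x_0)\le\min V+d$. Then one can achieve (1.1) with probability at least $0.9$ using*

$$\widetilde O\Big(\beta C\,d\,(d+C)\big[\beta\min\{K,Cd\}+C+\varepsilon^{-2}\big]\Big)$$

*evaluations of $V$. No samples, warm starts or gradients are needed.*

When $\beta$, $C$ and $K$ are polylogarithmic, the bound is $\widetilde O(d^2/\varepsilon^2)$. A standard argument shows that $d^2$ is necessary.

**Proposition 11.** *Achieving (1.1) with $\varepsilon=1/100$ and probability $0.9$ requires more than $d^2/4$ evaluations, even for centered Gaussians with $\frac23I\preceq\Sigma\preceq2I$.*

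**Remark 12** (Any good coordinates suffice). Suppose some invertible linear image of $\pi$ has a $\beta_*$-smooth potential and Poincaré constant $C_*$. Its covariance lies between $I/\beta_*$, by the Cramér–Rao inequality, and $C_*I$. Hence we may take $\beta=C=\kappa_*:=\beta_*C_*$. The cost in Theorem 10 is then polynomial in $d$, $\kappa_*$, $1/\varepsilon$ and $\log\Lambda$. If $C_*$ is a log-Sobolev constant, then also $K\lesssim\kappa_*$. By comparison, the unconstrained bound of [KZ24] is linear in the condition number in the *given* coordinates, which is at least the condition number of $\Sigma$.

## 5 Details for the main results

The algorithm commutes with affine changes of variables. We therefore assume $\pi=\nu$ in the analysis, so that $\bar x=0$ and $\Sigma=I$.

### 5.1 Two Gaussian walks

Consider a trajectory $X_0,Y_0,X_1,\dots,X_{mn}$ of $P_H$, and set

$$\xi_t=Y_t-X_t,\qquad\zeta_t=Y_t-X_{t+1}.$$

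Let $G=\frac1m\sum_i\Delta_i^{\otimes2}$ and $Q=\|(nH)^{-1/2}G(nH)^{-1/2}\|$.

**Lemma 13.** *Suppose $X_0\sim\pi$. Then $\xi_t\sim\mathcal N(0,H)$ is independent of the trajectory up to $X_t$, and $\zeta_t\sim\mathcal N(0,H)$ is independent of the trajectory from $X_{t+1}$ onward. If $m\ge d$, then*

$$\mathbb P(Q>64)\le2e^{-2m},\qquad\mathbb EQ^2\lesssim1.$$

*Proof.* The claim about $\xi_t$ is the definition of the step. Given $Y_t$, the points $X_t$ and $X_{t+1}$ are independent with the same law. The reversed trajectory therefore has the same law as the original, which proves the claim about $\zeta_t$. In particular, each of the sequences $(\xi_t)$ and $(\zeta_t)$ is i.i.d.

Now $\Delta_i$ is the sum of the $\xi_t$ over the $i$th window minus the sum of the $\zeta_t$. Hence

$$Q\le\frac2m(\|Z\|^2+\|Z'\|^2),$$

where $Z$ and $Z'$ are standard Gaussian $d\times m$ matrices, not necessarily independent. Both bounds follow from $\mathbb P(\|Z\|>2\sqrt m+r)\le e^{-r^2/2}$. For the first, take $r=2\sqrt m$. ∎

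### 5.2 The expected displacement

Let $\Gamma=\mathbb EG$ when $X_0\sim\mu$. The parameters of $\mathsf{Grow}$ satisfy

$$n\text{ is even},\qquad n\ge64a,\qquad4a\le\alpha n\le5a,\qquad m\ge16\log M .$$

**Lemma 14.** *For every admissible $H$, with $\eta=\eta(H)$,*

$$\|\Gamma\|_\star\le4R,\qquad\Gamma\succeq\min\{n\eta/a,\ \varrho\}\,I .$$

*Proof.* Every $X_t$ is $M$-warm, and $(x-x')^{\otimes2}\preceq2x^{\otimes2}+2x'^{\otimes2}$. This gives the upper bound.

For the lower bound, fix a unit vector $u$ and write $P=P_H$.

**Case (E).** The function $f=\langle u,\cdot\rangle$ has mean zero and variance one. By Lemma 3,

$$u^{\mathsf T}\Gamma u=2\langle f,(I-P^n)f\rangle\ge2\big(1-e^{-n\eta/(2C)}\big)\ge\min\{n\eta/(2C),1\}.$$

**Preparation for the other cases.** We use complex-valued functions and write $e_\theta(x)=e^{i\theta\langle u,x\rangle}$. For $0<t\le\eta$, let $X\sim\nu$ and $Y\sim\mathcal N(X,tI)$. For bounded $f$, put $F(y)=\mathbb E[f(X)\mid Y=y]$. Differentiating the conditional density gives

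$$\partial_uF(y)=\frac1t\,\mathbb E\big[(f(X)-F(y))\langle u,X-y\rangle\ \big|\ Y=y\big]. \tag{5.1}$$

Lemma 3 and the inequality $\lambda^{2k}(1-\lambda)\le1/(2k)$ on $[0,1]$ give

$$\mathcal E_{tI}(P^kf)\le\mathcal E_H(P^kf)\le\frac{\|f\|_2^2}{2k}. \tag{5.2}$$

**Case (B).** Define $\theta>0$ by $\theta^{-2}=\min\{n\eta/(16M),(32Ms)^{-2}\}$, and take $t=16M/(n\theta^2)$. Then $t\le\eta$ and $\theta^2t\le1$.

Set $\sigma=\|P^ne_\theta\|_2$ and $f=P^{2n}e_\theta$. Then $|f|\le1$ and $\sigma^2=\mathbb E[\bar f(X)e_\theta(X)]$. Applying (5.2) to $P^ne_\theta$ gives $\mathcal E_{tI}(f)\le\sigma^2/(2n)$. By (5.1) and Cauchy–Schwarz,

$$\mathbb E|\partial_uF(Y)|\le\frac\sigma{\sqrt{2nt}}.$$

The density $p$ of $Y$ satisfies $\int|\partial_up|\le s$, because convolution preserves the bound in (B). Integrating by parts and using $|F|\le1$, we get

$$e^{-\theta^2t/2}\sigma^2=\mathbb E[\bar f(X)e_\theta(Y)]=\int\bar Fp\,e_\theta\le\frac1\theta\int|\partial_u(Fp)|\le\frac1\theta\Big(\frac\sigma{\sqrt{2nt}}+s\Big).$$

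Since $e^{1/2}<2$, this quadratic inequality yields

$$\sigma^2\le\frac2{\theta^2nt}+\frac{4s}\theta\le\frac1{4M}.$$

The $i$th window starts from an $M$-warm law $\mu'$. Therefore

$$\big|\mathbb Ee_\theta(\Delta_i)\big|\le\mathbb E_{\mu'}|P^ne_\theta|\le\sqrt M\,\sigma\le\tfrac12 .$$

As $1-\cos z\le z^2/2$, we conclude that $\mathbb E\langle u,\Delta_i\rangle^2\ge\theta^{-2}$, as claimed.

**Case (S).** Here $M$ may be exponentially large, so we need an operator norm estimate. Put $\ell^2=\min\{n\eta,1/\beta\}$, $t=\ell^2/n$ and $\theta=28/\ell$. We claim that

$$\|P^{n/2}e_{\pm\theta}P^{n/2}\|_{L^2\to L^2}\le\tfrac12, \tag{5.3}$$

where $e_{\pm\theta}$ acts by multiplication.

To prove it, take bounded $f_0,g_0$ of unit $L^2$ norm, and let $f=P^{n/2}f_0$ and $g=P^{n/2}g_0$. Let $\tilde f=P_{tI}f=F*\mathcal N(0,tI)$, and define $\tilde g$ in the same way. By (5.2),

$$\|f-\tilde f\|_2^2\le\mathcal E_{tI}(f)\le1/n .$$

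Since $\beta t\le1/2$, the law of $X$ given $Y$ is $1/(2t)$-strongly log-concave. Its covariance is thus at most $2tI$. The right side of (5.1) is a conditional covariance divided by $t$. Hence $\tilde f$ has bounded gradient, and

$$\|\partial_u\tilde f\|_2^2\le\mathbb E|\partial_uF(Y)|^2\le\frac2t\,\mathcal E_{tI}(f)\le\frac2{\ell^2}.$$

The same bounds hold for $g$. Integration by parts gives

$$\|\tilde f\,\partial_uU\|_2^2=\mathbb E_\nu\,\partial_u(|\tilde f|^2\partial_uU)\le2\|\partial_u\tilde f\|_2\,\|\tilde f\,\partial_uU\|_2+\beta,$$

so $\|\tilde f\,\partial_uU\|_2\le2\|\partial_u\tilde f\|_2+\sqrt\beta$. A second integration by parts gives

$$\theta\,|\langle e_{\pm\theta}\tilde f,\tilde g\rangle|\le\|\partial_u\tilde f\|_2+\|\partial_u\tilde g\|_2+\|\tilde f\,\partial_uU\|_2\le\frac{4\sqrt2+1}\ell\le\frac7\ell .$$

Thus $|\langle e_{\pm\theta}f,g\rangle|\le\frac14+2/\sqrt n\le\frac12$. Bounded functions are dense in $L^2$, so (5.3) follows.

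Now let $A=P^n$ and $A_\pm=e_{\mp\theta}Ae_{\pm\theta}$. These are positive semidefinite contractions, and (5.3) says that $\|A^{1/2}A_\pm^{1/2}\|\le\frac12$. Therefore

$$\|A+A_\pm\|=\left\|\begin{pmatrix}A&A^{1/2}A_\pm^{1/2}\\A_\pm^{1/2}A^{1/2}&A_\pm\end{pmatrix}\right\|\le\frac32 .$$

Let $w(z)=(3+\cos z)/4$. The weighted kernel $w(\theta\langle u,y-x\rangle)P^n(x,dy)$ equals

$$\tfrac12A+\tfrac18(A+A_+)+\tfrac18(A+A_-),$$

so its norm is at most $7/8$. Also $w(z)\ge e^{-z^2/4}$. By Jensen's inequality and warmness,

$$\exp\Big(-\frac{m\theta^2}4u^{\mathsf T}\Gamma u\Big)\le\mathbb E_\mu\prod_{i=1}^mw(\theta\langle u,\Delta_i\rangle)\le M(7/8)^m\le e^{-m/16}.$$

Hence $u^{\mathsf T}\Gamma u\ge1/(4\theta^2)\ge2^{-12}\ell^2$. ∎

### 5.3 Proof details

**Lemma 15** (One round). *Fix $H$. With probability at least $1-\delta/T$,*

$$\tfrac\alpha2\Gamma\preceq H^+\preceq\tfrac12H+2\alpha\Gamma .$$

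*In case (E), this also holds if the $J$ starting points form a stationary reversible chain with spectral gap at least $1/2$.*

*Proof.* Let $G'=G\mathbf 1_{\{Q\le64\}}$. The trajectory law from $\mu$ is at most $M$ times the stationary one. By Lemma 13, all $G_j'$ equal $G_j$ except with probability $2JMe^{-2m}\le\delta/(2T)$. By Cauchy–Schwarz, $\mathbb E_\mu[Q\mathbf 1_{\{Q>64\}}]\lesssim Me^{-m}$. The choice of $m$ therefore ensures

$$0\preceq\alpha(\Gamma-\mathbb EG')\preceq\tfrac14H .$$

Put $D_j=\frac14H+\alpha G_j'$ and $D=\mathbb ED_j$. Then

$$\alpha\Gamma\preceq D\preceq\tfrac14H+\alpha\Gamma,\qquad0\preceq D_j\preceq bD\quad\text{for }b=1+256\alpha n\lesssim a .$$

The matrices $F_j=D^{-1/2}D_jD^{-1/2}-I$ are centered, with $\|F_j\|\le b$ and $\mathbb EF_j^2\preceq bI$. Each $F_j$ is a function of the $j$th starting point and an independent random seed. These pairs are i.i.d., or form a stationary reversible chain with gap at least $1/2$. By (2.2),

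$$\tfrac12D\preceq\frac1J\sum_jD_j\preceq2D$$

except with probability $\delta/(2T)$. ∎

*Proof of Theorem 5.* The starting points in a round are independent of the current $H$, so Lemma 15 applies conditionally on the past. Suppose $H$ is admissible and the event of that lemma holds. Then Lemma 14 gives

$$\|H^+\|_\star\le\frac h2+8\alpha R=h,$$

$$\eta(H^+)\ge\frac\alpha2\min\Big\{\frac{n\eta(H)}a,\varrho\Big\}\ge\min\Big\{2\eta(H),\frac{h\varrho}{32R}\Big\}.$$

Since $2^T\eta(H_0)\ge h$, induction and a union bound prove the guarantee. The number of steps is $TJmn$. ∎

*Proof of Theorem 6.* Run $\mathsf{Grow}$ with failure probability $\delta/3$. It returns an admissible $H_1$ with $\eta(H_1)\ge\eta_1:=h\varrho/(32R)$.

Run $\mathsf{Grow}$ again from $H_1$, with the parameters of case (E), failure probability $\delta/3$, and $\Lambda'=h/\eta_1$. This run has $T'=\lceil\log_2\Lambda'\rceil$ rounds, each needing $J'=\widetilde O(C)$ starts.

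To generate the starts for one round, draw one fresh point from $\mu$ and run $P_{H_1}$ from it. By Lemma 3, its law is within total variation $\delta/(3T')$ of $\pi$ after $O((C/\eta_1)\log(MT'/\delta))$ steps. From then on, record every $\lceil2C/\eta_1\rceil$-th state. Up to that total variation error, the recorded states form a stationary chain with gap at least $1/2$.

Lemma 15 therefore applies, and the proof of Theorem 5 gives $\eta(H)\ge h/32$. Generating the starts takes $\widetilde O(C(C+\log M)/\eta_1)$ steps. The second run itself takes $\widetilde O(C^2d/h)$. ∎

*Proof of Corollary 7.* The gap of $P_H$ is at least $h/(64C)$. A burn-in of $O((C/h)\log(Md))$ steps reaches total variation $1/d$. Thinning by $O(C/h)$ then raises the gap to $0.99$. For a stationary reversible chain with this gap, the empirical mean and covariance of $\widetilde O((d+C)/\varepsilon^2)$ iterates satisfy (1.1) with probability $1-O(1/d)$ [KZ24, §3.1 and §5.3]. ∎

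## 6 Details for the applications

We keep isotropic coordinates and take $\delta=1/d$. Let $L$ be an integer that is a sufficiently large multiple of the logarithm of the problem parameters. In both applications, the total number $N$ of proximal steps is polynomial in these parameters and $L$. We may therefore assume $N\le e^{L/2}$.

### 6.1 Nonconvex sets

*Proof of Theorem 8.* Use the operator norm in Definition 2, with $h=1/(2S^2L)$ and $R=M=O(1)$. As in [KVZ24], implement the backward half of a step by drawing from $\mathcal N(Y,H)$ until a point of $\mathcal K$ appears. Let $p(y)=\mathcal N(y,H)(\mathcal K)$ be the success probability of one draw. At stationarity, $Y$ has density $p/\operatorname{vol}(\mathcal K)$.

Suppose $H\preceq hI$ and $p(y)\ge e^{-r}$. By Gaussian isoperimetry, $\mathcal N(y,H)$ gives mass at least $1/2$ to $\mathcal K+\sqrt{2hr}\,B_2^d$. Integrating over $y$ and using (4.1), we get

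$$\frac{\operatorname{vol}\{p\ge e^{-r}\}}{\operatorname{vol}(\mathcal K)}\le2e^{\sqrt{r/L}}.$$

At stationarity, it follows that

$$\mathbb E\big[p(Y)^{-1}\mathbf 1_{\{p(Y)\ge e^{-L}\}}\big]\le2e,$$

$$\mathbb P(p(Y)<e^{-L})\le\sum_{j\ge0}2e^{-L-j}e^{\sqrt{(L+j+1)/L}}\lesssim e^{-L}.$$

Conditionally on its step matrix, every step of the algorithm starts from an $M$-warm law. So with probability $1-O(Ne^{-L})$, no admissible step has $p(Y)<e^{-L}$. The remaining admissible steps use $O(N)$ queries in expectation. By Markov's inequality, stopping after a sufficiently large multiple of $N$ queries adds at most $0.01$ to the failure probability.

Part 1 now follows from Theorem 5 in case (E) and Corollary 7. Part 2 follows from Theorem 6 in case (B) and Corollary 7. ∎

### 6.2 Smooth targets

Use the normalized trace in Definition 2, with $h=L^{-10}/(\beta d)$. From a cold start, the chain can meet large gradients, where simple rejection sampling fails. The next lemma shows that this happens rarely.

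**Lemma 16.** *Let $H$ be admissible. A run of $N\le e^{L/2}$ steps of $P_H$ from an $M$-warm start can be simulated to total variation error $O(Ne^{-L})$ with $\widetilde O(N+d\log(eM))$ evaluations.*

*Proof.* Change variables so that the step covariance is $I$. The potential becomes $W(x)=U(H^{1/2}x)$. With $B=\beta H$, we have

$$|v^{\mathsf T}\nabla^2W\,v'|\le\|v\|_B\|v'\|_B,\qquad\operatorname{tr}B\le L^{-10}. \tag{6.1}$$

**Implementing a step.** Given $Y=y$, we must sample $\zeta$ with density proportional to $e^{-\phi}$ relative to $\mathcal N(0,I)$, where $\phi(\zeta)=W(y-\zeta)$. By (6.1),

$$|\phi(\zeta)-\phi(0)-\langle\nabla\phi(0),\zeta\rangle|\le\tfrac12\|\zeta\|_B^2. \tag{6.2}$$

First suppose $\|\nabla\phi(0)\|\le1/L$. For standard Gaussian $\zeta$, (6.2) gives

$$\mathbb P(|\phi(\zeta)-\phi(0)|>1)\le e^{-2L},\qquad\mathbb Ee^{2|\phi(\zeta)-\phi(0)|}\lesssim1 .$$

Propose a standard Gaussian $\zeta$ and accept it with probability $\min\{1,e^{\phi(0)-\phi(\zeta)-1}\}$. The acceptance rate is bounded below. By Cauchy–Schwarz, $O(L)$ proposals give total variation error $O(e^{-L})$.

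To test for this case, compare $1/(3L)$ with the median of $|\phi(\zeta)-\phi(0)|$ over $O(L)$ Gaussian draws. By (6.2), except with probability $e^{-L}$, the median lies between $\frac12\|\nabla\phi(0)\|-O(L^{-10})$ and $\|\nabla\phi(0)\|+O(L^{-10})$. So the test passes if $\|\nabla\phi(0)\|\le1/(4L)$ and fails if $\|\nabla\phi(0)\|>1/L$.

If it fails, shift the proposal by a vector $v$. This replaces $\phi$ by $\phi(v+\cdot)+\langle v,\cdot\rangle$, whose gradient at zero is $\nabla\phi(v)+v$. The map $v\mapsto-\nabla\phi(v)$ is an $L^{-10}$-contraction. Finite differences compute it to any prescribed accuracy with $d+1$ evaluations. After $O(\log(2+L\|\nabla\phi(0)\|))$ iterations, we are in the first case.

This number of iterations is $\widetilde O(1)$ except with probability $O(e^{-L})$. Indeed, $\mathbb E_\nu\nabla U=0$ gives $\|\nabla U(z)\|\le\beta(\|z\|+\sqrt d)$, and $\|z\|$ is controlled by (2.1) and warmness.

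A step therefore costs $\widetilde O(1)$ evaluations if $\|\nabla W(Y_t)\|\le1/(4L)$, and $\widetilde O(d)$ otherwise. It remains to count the steps of the second kind along the exact chain.

**Counting large gradients.** First assume stationarity. Divide time into blocks of $k=L^4$ steps, extending the last block if necessary. For a block $X_0,Y_0,\dots,X_k$, put

$$b=\nabla W(X_0),\qquad b'=\nabla W(X_k),\qquad Z=\sum_{t<k}\zeta_t,\qquad g(y)=\mathbb E[\zeta_t\mid Y_t=y].$$

Define the events

$$\mathcal F=\Big\{\max_t\|\xi_t\|_B\le L^{-4},\quad\sum_t\langle b,\zeta_t-g(Y_t)\rangle\ge-2\|b\|\sqrt{kL}\Big\},$$

$$\mathcal F'=\Big\{\max_t\|\zeta_t\|_B\le L^{-4},\quad\langle b',Z\rangle\le2\|b'\|\sqrt{kL}\Big\}.$$

Given the trajectory up to $Y_t$, the law of $\zeta_t$ is $\frac12$-strongly log-concave. The sum in $\mathcal F$ is thus a martingale whose increments are sub-Gaussian with variance proxy $2\|b\|^2$. Together with Gaussian concentration for $\|\xi_t\|_B$, this shows that $\mathcal F$ fails with probability at most $2e^{-L}$, given the trajectory up to $X_0$. By Lemma 13, $\mathcal F'$ fails with probability at most $2e^{-L}$, given the trajectory from $X_k$ onward.

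On $\mathcal F\cap\mathcal F'$, every point of the block is within $B$-distance $2$ of $X_0$, and $\|Z\|_B\le1$. By (6.1), all gradients in the block are then within $2L^{-5}$ of $b$, and $|\langle b-b',Z\rangle|\le2$.

Integration by parts gives $g(y)=\mathbb E[\nabla W(y-\zeta_t)\mid Y_t=y]$. The conditional covariance of $\zeta_t$ is at most $2I$, so

$$\|g(y)-\nabla W(y)\|\le L^{-10}(\|g(y)\|+2).$$

Hence $\|g(Y_t)-b\|\le\frac12\|b\|+3L^{-5}$ throughout the block. Combining the two events,

$$\frac k2\|b\|^2-3kL^{-5}\|b\|-2\|b\|\sqrt{kL}\ \le\ \langle b,Z\rangle\ \le\ 2(\|b\|+2L^{-5})\sqrt{kL}+2 .$$

This forces $\|b\|\lesssim L^{-3/2}$. So every gradient in the block has norm at most $1/(4L)$.

Let $N_1$ and $N_2$ count the blocks in which $\mathcal F$ and $\mathcal F'$ fail. Condition forward in time for $N_1$ and backward in time for $N_2$. This gives $\mathbb E_\pi e^{N_i}\le(1+6e^{-L})^N\le e$. From an $M$-warm start, we therefore have $N_1+N_2\le2(\log M+L)$ except with probability $O(e^{-L})$. On that event, at most $2k(\log M+L)$ steps are expensive. ∎

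*Proof of Theorem 10.* Let $\mu$ be uniform on the ball of radius $r_-/\sqrt\beta$ around $x_0$, in the original coordinates. In isotropic coordinates, this ball is an ellipsoid with semiaxes between $(\beta\Lambda)^{-1/2}$ and $\beta^{-1/2}$.

Smoothness gives $\|\nabla U\|^2\le2\beta(U-\min U)$, so $U\le\min U+2d+1$ on the ellipsoid. Also $\max\nu\ge(2\pi e)^{-d/2}$, because the Gaussian maximizes entropy among isotropic laws. Thus $\mu$ is $M$-warm with

$$\log M\lesssim d\log(d\beta\Lambda).$$

Let $\mu'$ be any $M$-warm law. By (2.1), $\mathbb E_{\mu'}\|z\|^2\lesssim d+C\log^2(3M)$. By (4.2) and Jensen's inequality, $\mathbb E_{\mu'}\|z\|^2\le K(d+\log M)$. So we may take $R=\widetilde O(\min\{K,Cd\})$.

Apply Theorem 6 in case (S) and then Corollary 7, with $1/h=\widetilde O(\beta d)$. The number of steps is

$$\widetilde O\Big(\beta d\Big[Rd+\beta CR(C+d)+C^2d+\frac{C(d+C)}{\varepsilon^2}\Big]\Big).$$

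These steps form $\widetilde O(C)$ runs, each $M$-warm conditionally on its step matrix. Lemma 16 simulates them with $\widetilde O(1)$ evaluations per step and $\widetilde O(Cd^2)$ further evaluations. The total is within the stated bound, and the failure probability is $O(1/d)+O(e^{-L/2})$. ∎

*Proof of Proposition 11.* Let $V(x)=\frac12x^{\mathsf T}(I+A)x$, where $10\sqrt d\,A$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. With probability $1-o(1)$, we have $\|A\|\le1/2$.

Each evaluation reveals one linear functional of $A$. After at most $d^2/4$ adaptive evaluations, $A$ is conditionally a spherical Gaussian of variance $1/(100d)$ on an affine subspace of dimension at least $d^2/4$. With probability $1-o(1)$, any estimate of $A$ then has squared Frobenius error at least $d/800$. Its operator norm error is therefore at least $1/30$. But (1.1) would give $\|\widehat\Sigma^{-1}-I-A\|\le1/60$. ∎

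## 7 Concluding remarks

Under the regularity and initialization conditions above, isoperimetry in unknown coordinates is enough to find those coordinates. The bounds fall short of a complete answer in three ways.

First, for smooth targets with no tail condition beyond (PI), our cold-start bound is cubic in $d$, while the lower bound is quadratic. The loss comes from $R$: far in the tail, the chain may explore flat regions much wider than the bulk of $\pi$.

Second, tuning costs $C^2d/h$ steps, while estimation with a known preconditioner costs $Cd/h$ when $C\le d$. We do not know whether the extra factor of $C$, or the term $s^2$ in Theorem 8, is necessary.

Third, for nonconvex sets we use fresh starting points in every round, to keep the step matrix independent of the chain it drives. Whether a single warm start suffices remains open.
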